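\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks]{hyperref}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwPromise}{Promise}
\SetKwInput{KwOutput}{Output}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathop{\mathbf E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\weyl}{\mathrm{Weyl}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ev}[1]{\langle #1\rangle}
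\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}

\title{The Copy Complexity of Learning States\\ With Large Stabilizer Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grewal, Iyer, Kretschmer, and Liang showed that an $n$-qubit pure state of stabilizer dimension at least $n-t$, such as the output of a Clifford circuit with $t$ $T$-gates, can be learned to trace distance $\eps$ in $\poly(n,2^t,1/\eps)$ time. We determine how many copies this task requires, with and without entangled measurements.

Our first algorithm runs in $\poly(n,2^t,1/\eps)$ time and uses the optimal $\Theta(n+2^t/\eps^2)$ copies, only $O(t)$ of which are measured in pairs. With single-copy Clifford measurements alone, we prove that $\Theta(nt+2^t/\eps^2)$ copies are necessary and sufficient. The best previous bounds, at constant $\eps$, were $O(n2^t)$ and $O(n^2+2^t)$. Our second algorithm has inefficient classical post-processing, and its use of purity is unavoidable: mixed states require $\Omega((n-t)2^t)$ single-copy measurements of any kind. Finally, we extend $\poly(n,2^t,1/\eps)$-time learning to every Clifford image of a product of $t$-qubit pure states, removing the gap promise of earlier work.
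\end{abstract}

\section{Introduction}

Reconstructing a general $n$-qubit pure state takes about $2^n$ copies, so efficient tomography is possible only for states with some structure. One useful kind of structure is a large group of Pauli symmetries. For $1\le t\le n$, let $\cS_{n,t}$ be the set of pure states of \emph{stabilizer dimension} at least $n-t$, that is, those fixed by a group of $2^{n-t}$ Pauli operators. This set contains every state prepared with Clifford gates and either $t$ $T$-gates or $t/2$ arbitrary single-qubit gates.

The main theorem of Grewal, Iyer, Kretschmer, and Liang \cite{GIKL} is that $\cS_{n,t}$ can be learned to trace distance $\eps$ in $\poly(n,2^t,1/\eps)$ time. They prove it in two measurement models. With Bell measurements on pairs of copies, their algorithm uses $O((n+2^t)/\eps^2)$ copies. With single-copy measurements, it uses a further $O(n^22^t)$.\footnote{These are the formal bounds of \cite[Corollary 7.2, Theorem A.3]{GIKL}, with an optimal subroutine for $t$-qubit tomography.} Bittel, Eisert, Gong, Mele, and Schatzki \cite{BEGMS} recently lowered the single-copy count to $O(n2^t)$ at constant accuracy.

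We find the optimal number of copies in both models.

\begin{theorem}[Informal version of Corollary \ref{cor:bell} and Proposition \ref{prop:basic}]\label{thm:i-bell}
A state in $\cS_{n,t}$ can be learned to trace distance $\eps$ in $\poly(n,2^t,1/\eps)$ time from $O(n+2^t/\eps^2)$ copies, which is optimal. The algorithm makes $O(t)$ Bell measurements and measures all other copies one at a time.
\end{theorem}

A \emph{Clifford measurement} applies a Clifford circuit to one copy and then measures every qubit in the computational basis. The circuit may depend on the outcomes from earlier copies. These are the measurements used by the single-copy algorithms of \cite{GIKL,BEGMS}.

\begin{theorem}[Informal version of Corollary \ref{cor:single} and Theorem \ref{thm:lb-pure}]\label{thm:i-single}
Learning a state in $\cS_{n,t}$ to trace distance $\eps$ with Clifford measurements takes $\Theta(nt+2^t/\eps^2)$ copies.
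\end{theorem}

Thus the coefficient of $n$ is linear in $t$, where it was previously exponential. For $t=\log n$ and constant $\eps$, the best single-copy bound drops from $O(n^2)$ to $O(n\log n)$.

\subsection{Our Contributions}

The table compares our bounds with earlier ones, at constant failure probability.

\begin{center}
\begin{tabular}{llll}
\toprule
 & Copies & Bell measurements & Efficient\\
\midrule
\cite{GIKL} & $O((n+2^t)/\eps^2)$ & $O(n/\eps^2)$ & yes\\
Theorem \ref{thm:i-bell} & $\Theta(n+2^t/\eps^2)$ & $O(t)$ & yes\\
\midrule
\cite{GIKL} & $O(n^22^t+(n+2^t)/\eps^2)$ & none & yes\\
\cite{BEGMS} & $O(n2^t)$ for constant $\eps$ & none & yes\\
Classical shadows \cite{HKP} & $O((n^2+2^t)/\eps^2)$ & none & no\\
Theorem \ref{thm:i-single} & $\Theta(nt+2^t/\eps^2)$ & none & no\\
\bottomrule
\end{tabular}
\end{center}

Theorem \ref{thm:i-single} has two limitations. Its algorithm uses exhaustive classical search, so it improves the number of copies but not the running time. Also, the $\Omega(nt)$ lower bound is proved only for Clifford measurements. Against arbitrary measurements, the upper bound is optimal when $2^t/\eps^2\ge nt$ and is always within a factor $O(\log n)$ of optimal. Our pure-state lower bounds concern the whole class $\cS_{n,t}$, which is larger than the set of outputs of circuits with few non-Clifford gates.

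The lower bound also explains the number of Bell measurements in Theorem \ref{thm:i-bell}. For $7\le t\le n/2$, a learner that combines Bell and Clifford measurements needs either $\Omega(t)$ of the former or $\Omega(nt)$ of the latter.

Next, we show that the product $n2^t$ cannot be avoided without using purity.

\begin{theorem}[Informal version of Theorem \ref{thm:lb-mixed}]\label{thm:i-mixed}
Finding the stabilizer group of a mixed state of stabilizer dimension $n-t$ requires $\Omega((n-t)2^t)$ copies, even with arbitrary adaptive single-copy measurements.
\end{theorem}

Finally, we enlarge the class that can be learned efficiently. Up to a Clifford circuit, a state in $\cS_{n,t}$ is one arbitrary $t$-qubit block next to $\ket{0^{n-t}}$. We allow any number of such blocks.

\begin{theorem}[Informal version of Theorem \ref{thm:blocks}]\label{thm:i-blocks}
Let $\ket\psi$ be obtained by applying an unknown Clifford circuit to a product of unknown pure states on at most $t$ qubits each. Then $\ket\psi$ can be learned to trace distance $\eps$ in $\poly(n,2^t,1/\eps)$ time.
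\end{theorem}

\subsection{Main Ideas}

\paragraph{Separators}
The algorithms of \cite{GIKL,BEGMS} first find the stabilizer group, which takes about $n^2$ bits to describe. We first find where the non-stabilizer part of the state is located, which takes only $O(nt)$ bits. More precisely, we find a Clifford circuit after which all but $O(t)$ qubits are close to some unknown stabilizer state. We call this circuit a \emph{separator}. The tolerant learner of \cite{BEGMS} then finds the stabilizer state with $O(n)$ copies. Constant accuracy suffices up to this point, because the remaining error is confined to at most $t$ qubits.

\paragraph{Finding a separator}
With Bell measurements, the span of $O(t)$ Bell difference samples already determines a separator. With single copies, we apply a random Clifford circuit and measure all but $t+4$ qubits. On outcome $y$, the remaining qubits are in the state $W_{Py}\ket\varphi$, where $\ket\varphi$ is fixed and the Pauli operator $W_{Py}$ depends linearly on $y$. The pair $(P,\varphi)$ has an approximate description of $O(nt+2^t)$ bits, so that many copies suffice to fit it. The fit need not recover $P$, but we show that every good fit yields a separator.

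\paragraph{Lower bounds}
An adaptive learner can eventually extract $\Omega(n)$ bits from each copy, so bounding the information per copy is not enough. We introduce a helper that reveals a stabilizer whenever the learner's measurement is sensitive to it. Our potential function adds the information not explained by the revealed stabilizers to a charge for each revealed stabilizer. For pure states, we can charge $t$ bits per stabilizer while the potential grows by only $O(1)$ per copy.

\paragraph{Many blocks}
Blocks that are nearly fixed by a Pauli operator create spurious relations among Bell samples. A leave-one-out argument shows that the span of polynomially many samples nevertheless splits \emph{exactly} along the hidden blocks. We can therefore remove the near-stabilizers without disturbing the block structure.

\subsection{Related Work}

Bell difference sampling is due to Montanaro \cite{Mon} and to Gross, Nezami, and Walter \cite{GNW}. Learners for circuits with few non-Clifford gates were also given in \cite{LOH,HG,CLL}. Later work treats agnostic learning and states of bounded stabilizer extent \cite{CGYZ,ADGG}, at a larger cost in copies.

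The closest work to Theorems \ref{thm:i-bell} and \ref{thm:i-single} is \cite{BEGMS}, whose tolerant stabilizer learner we use as a black box. Our last step, compression followed by tomography on a few qubits, follows \cite{GIKL}.

Question 10.2 of \cite{GIKL} asks whether finding the stabilizer group from single copies takes $\exp(t)$ copies. Cho and Kim \cite{CK} proved an $\Omega(2^t)$ lower bound, and Theorem \ref{thm:i-mixed} adds the factor $n-t$. Second moments of Pauli expectations are a standard tool for single-copy lower bounds \cite{CCHL}. Paying for revealed structure out of an entropy deficit is an idea from lifting theorems \cite{GPW}.

Aguilar, Jerbi, Eisert, and Bittel \cite{AJEB} and Haug \cite{Haug} introduced quadratic relations among Bell samples to learn the states of Theorem \ref{thm:i-blocks}. Their running times are polynomial in $1/\gamma$, under the promise that every Pauli expectation has magnitude $1$ or at most $1-\gamma$. Haug lists nearly stabilized blocks as an open case. We use their relations and remove the promise.

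\section{Preliminaries}

Logarithms are base $2$ unless written $\ln$. We write $\ev{O}_\psi=\braket{\psi|O|\psi}$. Fidelity means squared overlap.

\subsection{Weyl Operators and Bell Difference Sampling}

The Hermitian Pauli strings, or \emph{Weyl operators}, are written $W_a$ for $a\in\F_2^{2n}$. They satisfy $W_aW_b=(-1)^{[a,b]}W_bW_a$, where $[\cdot,\cdot]$ is the symplectic product. Orthogonality and $A^\perp$ refer to this product. A subspace $A$ is \emph{isotropic} if $A\subseteq A^\perp$, \emph{Lagrangian} if $A=A^\perp$, and \emph{nondegenerate} if $A\cap A^\perp=0$. A Clifford measurement is a joint measurement of the $W_a$ with $a$ in a Lagrangian subspace.

Suppose we are given mutually orthogonal nondegenerate subspaces, and an isotropic subspace $S$ orthogonal to all of them. Symplectic Gram--Schmidt and \cite{AG} give, in polynomial time, a Clifford circuit that maps the former to the labels of disjoint sets of qubits and maps $S$ to the $Z$-strings on $\dim S$ other qubits.

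Let $\weyl(\psi)=\{a:W_a\ket\psi=\pm\ket\psi\}$. This subspace is isotropic, and $\ket\psi\in\cS_{n,t}$ exactly when it has dimension at least $n-t$. If $\ev{W_a}_\psi\ne0$, then $a\in\weyl(\psi)^\perp$.

A \emph{Bell measurement} on $\ket\psi^{\otimes2}$ measures all the operators $W_a\otimes W_a$. Its outcome is a \emph{Bell sample} $x\in\F_2^{2n}$, for which $W_a\otimes W_a$ has eigenvalue $(-1)^{[x,a]+\upsilon(a)}$. Here $\upsilon(a)$ counts the $Y$ factors of $W_a$. A \emph{Bell difference sample} is the sum of two independent Bell samples. Its distribution $q_\psi$ satisfies $\E_{x\sim q_\psi}(-1)^{[x,a]}=\ev{W_a}_\psi^4$. Hence $q_\psi$ is supported on $\weyl(\psi)^\perp$, and for every subspace $S$,
\begin{equation}\label{eq:dual}
q_\psi(S^\perp)=\E_{a\in S}\ev{W_a}_\psi^4\le\E_{a\in S}\ev{W_a}_\psi^2.
\end{equation}

\begin{lemma}[{\cite[Lemma 2.3]{GIKL}}]\label{lem:span}
For any distribution on $\F_2^d$, the span of at least $(2d+2\ln(1/\delta))/\eta$ independent samples has mass at least $1-\eta$, with probability at least $1-\delta$.
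\end{lemma}

\begin{lemma}[{\cite[Lemmas 4.2 and 4.6]{GIKL}}]\label{lem:heavy}
Let $S$ be a subspace with $\E_{a\in S}\ev{W_a}_\psi^2\ge1-\eta>3/4$. Then $S$ is isotropic, and the projector $\Pi$ onto some joint eigenspace of $\{W_a:a\in S\}$ satisfies $\ev{\Pi}_\psi\ge1-\eta$.
\end{lemma}

\subsection{Learning Subroutines}

\begin{theorem}[{\cite[Theorem III.1]{BEGMS}}]\label{thm:tolerant}
Let $\rho$ be an $n$-qubit state, possibly mixed, that has fidelity at least $0.9$ with some stabilizer state. Using $O(n+\log(1/\delta))$ Clifford measurements and polynomial time, one can find a stabilizer state with fidelity at least $0.8$ with $\rho$, with probability at least $1-\delta$.
\end{theorem}

\begin{theorem}[\cite{GKKT}]\label{thm:tomo}
A $k$-qubit pure state can be learned to trace distance $\eps$, with probability at least $1-\delta$, using $O((2^k+\log(1/\delta))/\eps^2)$ single-copy measurements and $\poly(2^k,1/\eps,\log(1/\delta))$ time.
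\end{theorem}

\begin{theorem}[\cite{HKP}]\label{thm:shadow}
Measure a $k$-qubit state $\rho$ in a uniformly random Clifford basis, and let $\ket v$ be the observed basis vector. For every unit vector $\ket u$, the random variable $(2^k+1)|\braket{v|u}|^2-1$ has mean $\braket{u|\rho|u}$ and variance at most $3$.
\end{theorem}

As in \cite{HKP}, we combine this with the median of means. It estimates the means of $M$ random variables of variance $O(1)$ to within $\eta$ from $O(\log(M/\delta)/\eta^2)$ joint samples, with probability at least $1-\delta$.

\section{Tomography Reduces to Finding a Separator}

\begin{definition}[Separator]
A Clifford circuit $C$ is an \emph{$m$-separator} for $\ket\psi$ if the marginal of $C\ket\psi$ on the last $n-m$ qubits has fidelity at least $0.9$ with some stabilizer state. It is \emph{exact} if, in addition, every element of $\weyl(C\psi)$ acts as the identity on the first $m$ qubits. Every Clifford circuit counts as an $n$-separator.
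\end{definition}

\subsection{Compression}

\begin{algorithm}[H]
\caption{Compression from a separator}\label{alg:compress}
\KwInput{Copies of $\ket\psi\in\cS_{n,t}$, a Clifford circuit $C$, an integer $m$, and $\eps,\delta\in(0,1)$}
\KwPromise{$C$ is an $m$-separator for $\ket\psi$}
\KwOutput{A Clifford circuit $C'$ and an integer $k$}
Apply Theorem \ref{thm:tolerant} to the last $n-m$ qubits of $C\ket\psi$, with failure probability $\delta/2$. Let $C_1$ be $C$ followed by a Clifford circuit on these qubits that maps the output to $\ket{0^{n-m}}$.\;
Measure the last $n-m$ qubits of $\lceil8(t+\ln(2/\delta))/\eps^2\rceil$ copies of $C_1\ket\psi$. Let $Y$ be the span of the outcomes.\;
Let $C'$ be $C_1$ followed by a CNOT circuit on these qubits that maps $Y$ onto their first $\dim Y$ coordinates.\;
\Return{$C'$ and $k=m+\dim Y$}
\end{algorithm}

\begin{theorem}\label{thm:compress}
With probability at least $1-\delta$, the output of Algorithm \ref{alg:compress} satisfies the following.
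\begin{enumerate}
\item Measuring the last $n-k$ qubits of $C'\ket\psi$ gives $0^{n-k}$ with probability at least $1-\eps^2/4$.
\item The state $\ket\varphi$ left on the first $k$ qubits by that outcome lies in $\cS_{k,t}$.
\item We have $k\le m+t$, and $k\le t$ if $C$ is exact.
\end{enumerate}
The algorithm uses $O(n+(t+\log(1/\delta))/\eps^2)$ Clifford measurements and polynomial time.
\end{theorem}

Here $\cS_{k,t}$ means all $k$-qubit pure states if $k\le t$.

\begin{proof}
Assume that the first step succeeds. Let $L=\weyl(C_1\psi)$, and let $\cZ$ be the space of $Z$-strings on the last $n-m$ qubits. These qubits are all zero with probability at least $0.8$, so every element of $\cZ$ has expectation at least $0.6$. Therefore $\cZ\subseteq L^\perp$, and $L+\cZ$ is isotropic. The codimension of $L\cap\cZ$ in $\cZ$ is
\[
r=\dim(L+\cZ)-\dim L\le n-(n-t)=t.
\]
If $C$ is exact, then $L+\cZ$ is supported on $n-m$ qubits, and the same calculation gives $r\le t-m$.

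Each element of $L\cap\cZ$ has expectation $+1$. The outcomes in the second step thus lie in a fixed subspace of dimension $r$. This proves the third claim, and Lemma \ref{lem:span} gives the first.

The $Z$-strings on the last $n-k$ qubits commute with $\weyl(C'\psi)$. So $\weyl(C'\psi)\subseteq\weyl(\varphi\otimes0^{n-k})$. Comparing dimensions gives $n-t\le\dim\weyl(\varphi)+n-k$, which is the second claim.
\end{proof}

\subsection{Learning the Compressed State}

If the separator is not exact, then $k$ may be about $2t$, and general tomography would take $4^t$ copies. A standard covering argument avoids this loss.

\begin{lemma}\label{lem:net}
A state $\ket\varphi\in\cS_{k,t}$ can be learned to trace distance $\eps$, with probability at least $1-\delta$, from $O((2^t+k^2+\log(1/\delta))/\eps^2)$ Clifford measurements.
\end{lemma}

\begin{proof}
The set $\cS_{k,t}$ consists of the unit vectors in $2^{O(k^2)}$ subspaces of dimension at most $2^t$. For each pair of these subspaces, take a $1/4$-net of the unit sphere of their sum. The nets have $2^{O(k^2+2^t)}$ points in total. Use Theorem \ref{thm:shadow} to estimate $|\braket{u|\varphi}|^2$ to within $\eps/4$ at every net point $u$. Output any $\ket{\hat\varphi}\in\cS_{k,t}$ that matches all the estimates to within $\eps/4$.

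The operator $H=\proj\varphi-\proj{\hat\varphi}$ is supported on one of the sums, and $|\braket{u|H|u}|\le\eps/2$ on its net. Hence $\|H\|\le\eps/2+\|H\|/2$, so $\|H\|\le\eps$. For two pure states, $\|H\|$ equals the trace distance.
\end{proof}

\begin{corollary}\label{cor:reduction}
Given an $m$-separator for $\ket\psi\in\cS_{n,t}$, one can learn $\ket\psi$ to trace distance $\eps$, with probability at least $1-\delta$, from $O(n+(2^t+\log(1/\delta))/\eps^2)$ copies in either of two ways.
\begin{enumerate}
\item[(a)] If the separator is exact, with single-copy measurements and $\poly(n,2^t,1/\eps,\log(1/\delta))$ time.
\item[(b)] If $m=O(t)$, with Clifford measurements.
\end{enumerate}
\end{corollary}

\begin{proof}
Run Algorithm \ref{alg:compress}. The state $C'\ket\psi$ is within trace distance $\eps/2$ of $\ket\varphi\ket{0^{n-k}}$, and each copy yields $\ket\varphi$ with probability at least $3/4$. By a Chernoff bound, $O(N+\log(1/\delta))$ copies of $\ket\psi$ supply $N$ copies of $\ket\varphi$. Learn $\ket\varphi$ to distance $\eps/2$, using Theorem \ref{thm:tomo} in case (a) and Lemma \ref{lem:net} in case (b), where $k^2=O(2^t)$. Output $C'^\dagger\ket{\hat\varphi}\ket{0^{n-k}}$. Allot failure probability $\delta/3$ to each of the three stages.
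\end{proof}

\section{Finding a Separator Using Bell Measurements}

\begin{algorithm}[H]
\caption{A separator from Bell measurements}\label{alg:bell}
\KwInput{Copies of $\ket\psi$ and $\delta\in(0,1)$}
\KwPromise{$\ket\psi\in\cS_{n,t}$}
\KwOutput{An exact separator, with probability at least $1-\delta$}
Let $U$ be the span of $\lceil40t+20\ln(1/\delta)\rceil$ Bell difference samples.\;
Choose $U_0$ with $U=U_0\oplus(U\cap U^\perp)$. Then $U_0$ is nondegenerate; write $\dim U_0=2m$.\;
\Return{$m$ and a Clifford circuit $C$ mapping $U_0$ onto the labels of the first $m$ qubits}
\end{algorithm}

\begin{theorem}\label{thm:bell}
With probability at least $1-\delta$, Algorithm \ref{alg:bell} returns an exact $m$-separator with $m\le t$.
\end{theorem}

\begin{proof}
Let $L=\weyl(\psi)$. Since $U\subseteq L^\perp$, we have $L\subseteq U_0^\perp$. This is the exactness condition, and it gives $n-t\le\dim L\le n-m$.

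Apply Lemma \ref{lem:span} in the quotient $L^\perp/L$, which has dimension at most $2t$. With probability at least $1-\delta$, we get $q_\psi(U+L)\ge0.9$. Let $S=(U+L)^\perp\subseteq U_0^\perp$. By \eqref{eq:dual} and Lemma \ref{lem:heavy}, $S$ is isotropic and has a joint eigenprojector $\Pi$ with $\ev\Pi_\psi\ge0.9$.

The space $(U\cap U^\perp)+L$ is isotropic and lies in $U_0^\perp$, so its dimension is at most $n-m$. Hence $\dim(U+L)\le n+m$ and $\dim S\ge n-m$. Thus $C$ maps $S$ to a Lagrangian subspace on the last $n-m$ qubits. It follows that $C\Pi C^\dagger=I\otimes\proj s$ for a stabilizer state $\ket s$.
\end{proof}

Together with Corollary \ref{cor:reduction}(a), this proves our first upper bound.

\begin{corollary}\label{cor:bell}
A state in $\cS_{n,t}$ can be learned to trace distance $\eps$, with probability at least $1-\delta$, using $O(t+\log(1/\delta))$ Bell measurements,
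\[
O\left(n+\frac{2^t+\log(1/\delta)}{\eps^2}\right)
\]
single-copy measurements, and $\poly(n,2^t,1/\eps,\log(1/\delta))$ time.
\end{corollary}

If running time is ignored, Corollary \ref{cor:reduction}(b) lets all the single-copy measurements be Clifford measurements.

\section{Finding a Separator Using Single-Copy Measurements}

Set $m=t+4$. If $m\ge n$, the identity is an $n$-separator with $n=O(t)$, so assume that $\ell=n-m>0$. We view the qubits as a first register of size $m$ and a second register of size $\ell$.

For a linear map $P:\F_2^\ell\to\F_2^{2m}$, let $C_P$ be the Clifford circuit that, for $j=1,\dots,\ell$, applies $W_{Pe_j}$ to the first register controlled on qubit $j$ of the second. Thus
\[
C_P=\sum_y\theta_P(y)\,W_{Py}\otimes\proj y
\]
for some phases $\theta_P(y)$. Fix a set $\mathcal N$ of $2^{O(2^m)}$ states such that every $m$-qubit pure state has fidelity at least $0.99$ with one of them.

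\begin{algorithm}[H]
\caption{A separator from Clifford measurements}\label{alg:single}
\KwInput{Copies of $\ket\psi$}
\KwPromise{$\ket\psi\in\cS_{n,t}$}
\KwOutput{A $(t+4)$-separator, with probability at least $7/8$}
Sample one uniformly random Clifford circuit $G$, and let $\ket\xi=G\ket\psi$.\;
On each of $O(nt+2^t)$ copies of $\ket\xi$, measure the second register in the computational basis and the first in a fresh random Clifford basis. Record the outcomes $y$ and $\ket v$.\;
For every linear map $P$ and every $u\in\mathcal N$, let $\hat F(P,u)$ be the median of means of $(2^m+1)|\braket{v|W_{Py}|u}|^2-1$.\;
\Return{$C_{\hat P}^\dagger G$, where $(\hat P,\hat u)$ maximizes $\hat F$}
\end{algorithm}

\subsection{Shiftable States}

Call a state $\ket\xi$ \emph{shiftable} if, for every $y\in\F_2^\ell$, some element of $\weyl(\xi)$ has $X$-part $y$ on the second register. By linear duality, this holds exactly when no nonidentity $Z$-string on the second register lies in $\weyl(\xi)^\perp$. The circuits $C_P$ and $C_P^\dagger$ commute with these $Z$-strings, so they preserve shiftability.

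\begin{lemma}\label{lem:shift}
If $\ket\varphi\ket s$ is shiftable, then $\ket s$ is a stabilizer state with $|\braket{y|s}|^2=2^{-\ell}$ for all $y$, and $\ket{\varphi'}\ket s$ is shiftable for every $\ket{\varphi'}$. Moreover, every shiftable state equals $C_P\ket\varphi\ket s$ for some linear map $P$ and some shiftable $\ket\varphi\ket s$.
\end{lemma}

\begin{proof}
If $W_a\otimes W_b$ has expectation $\pm1$ in $\ket\varphi\ket s$, then $b\in\weyl(s)$. So $\weyl(s)$ contains an element with each $X$-part. It therefore has $2^\ell$ elements, and all amplitudes of $\ket s$ have the same magnitude. The operators $I\otimes W_b$ with $b\in\weyl(s)$ show that $\ket{\varphi'}\ket s$ is shiftable.

Now let $\ket\xi=\sum_y\ket{\varphi_y}\ket y$ be shiftable. Choose a linear map $y\mapsto g_y\in\weyl(\xi)$ such that $g_y$ has $X$-part $y$ on the second register. Let $Py$ be the restriction of $g_y$ to the first register. Comparing the $\ket y$ components of $W_{g_y}\ket\xi=\pm\ket\xi$ shows that $\ket{\varphi_y}$ equals $W_{Py}\ket{\varphi_0}$ up to a phase. Hence $C_P^\dagger\ket\xi$ is a product state, and it is shiftable.
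\end{proof}

\subsection{Every Good Fit Gives a Separator}

Define
\[
F(P,u)=\braket{\xi|C_P(\proj u\otimes I)C_P^\dagger|\xi}.
\]

\begin{lemma}\label{lem:round}
If $\ket\xi$ is shiftable and $F(\hat P,\hat u)\ge0.97$, then $C_{\hat P}^\dagger$ is an $m$-separator for $\ket\xi$.
\end{lemma}

\begin{proof}
Write $\ket\xi=C_P\ket\varphi\ket s$ as in Lemma \ref{lem:shift}. Let $D=C_{\hat P}^\dagger C_P$, and let $S$ be the image of $P+\hat P$. On control value $y$, the circuit $D$ applies $W_{(P+\hat P)y}$ up to a phase. The marginal of $D\ket\varphi\ket s$ on the first register is therefore
\[
\sigma=\E_{a\in S}W_a\proj\varphi W_a.
\]
Since $\braket{\hat u|\sigma|\hat u}\ge0.97$, we have
\[
\E_{a\in S}\ev{W_a}_\varphi^2=\tr(\sigma^2)\ge0.97^2>0.9.
\]
By Lemma \ref{lem:heavy}, some joint eigenvector $\ket{\varphi'}$ of $\{W_a:a\in S\}$ has fidelity at least $0.9$ with $\ket\varphi$. On this vector each controlled operator acts as a phase, so $D\ket{\varphi'}\ket s=\ket{\varphi'}\ket{s'}$ for some $\ket{s'}$. This product is shiftable, so $\ket{s'}$ is a stabilizer state by Lemma \ref{lem:shift}. Finally, $C_{\hat P}^\dagger\ket\xi=D\ket\varphi\ket s$ has fidelity at least $0.9$ with $\ket{\varphi'}\ket{s'}$.
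\end{proof}

\subsection{Putting the Pieces Together}

\begin{theorem}\label{thm:single}
Algorithm \ref{alg:single} uses $O(nt+2^t)$ Clifford measurements and returns a $(t+4)$-separator with probability at least $7/8$.
\end{theorem}

\begin{proof}
A fixed nonzero label lies in $\weyl(G\psi)^\perp$ with probability at most $(2^{n+t}-1)/(4^n-1)\le2^{t-n}$. A union bound over the $Z$-strings on the second register shows that $\ket\xi$ is shiftable except with probability $2^{t-m}=1/16$.

Given $y$, let $\rho_y$ be the state of the first register. By Theorem \ref{thm:shadow}, the statistic for $(P,u)$ has conditional mean $\braket{u|W_{Py}\rho_yW_{Py}|u}\in[0,1]$ and conditional variance at most $3$. So it has mean $F(P,u)$ and variance at most $4$. There are $2^{2m\ell}|\mathcal N|=2^{O(nt+2^t)}$ pairs $(P,u)$. Hence all estimates are within $0.01$, except with probability $1/16$.

By Lemma \ref{lem:shift}, some pair has $F\ge0.99$. Thus $F(\hat P,\hat u)\ge0.97$, and Lemma \ref{lem:round} applies.
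\end{proof}

Corollary \ref{cor:reduction}(b), with $\delta=1/8$, now gives our second upper bound.

\begin{corollary}\label{cor:single}
A state in $\cS_{n,t}$ can be learned to trace distance $\eps$, with probability at least $3/4$, from $O(nt+2^t/\eps^2)$ Clifford measurements.
\end{corollary}

\section{Lower Bounds}

We first collect the standard bounds that hold for all measurements; see also \cite{Mon,SSW}.

\begin{proposition}\label{prop:basic}
For $\eps\le1/8$ and $\delta\le1/3$, learning $\cS_{n,t}$ requires $\Omega(n+(2^t+\log(1/\delta))/\eps^2)$ copies.
\end{proposition}

\begin{proof}
Let $N$ be the number of copies. There are $2^{\Omega(n^2)}$ stabilizer states at pairwise trace distance at least $1/\sqrt2$, so Holevo's bound gives $N=\Omega(n)$.

Next take a Haar-random state of dimension $d=2^t$, padded with zeros. Its $N$ copies lie in the symmetric subspace, and the states within distance $\eps$ of any one output have Haar measure at most $(2\eps)^{2(d-1)}$. The success probability is therefore at most
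\[
\binom{N+d-1}{d-1}(2\eps)^{2(d-1)}\le\left(4e\eps^2\Big(1+\frac N{d-1}\Big)\right)^{d-1},
\]
which forces $N=\Omega(d/\eps^2)$. Finally, any test between two one-qubit pure states at distance $3\eps$ errs with probability at least $(1-9\eps^2)^N/4$. This gives the last term for $\delta\le1/8$, and for larger $\delta$ that term is absorbed by $d/\eps^2$.
\end{proof}

The rest of this section proves the next two theorems.

\begin{theorem}\label{thm:lb-pure}
Let $t\ge7$. Suppose that an adaptive algorithm learns $\cS_{n,t}$ to trace distance $1/8$ with probability at least $2/3$. If it makes $N$ Clifford measurements, and also measures batches of fresh copies arbitrarily, $b$ copies in total, then
\[
6N+nb\ge\tfrac23\,t(n-t)-1.
\]
Consequently, for all $1\le t\le n$ and $\eps\le1/8$, learning $\cS_{n,t}$ with Clifford measurements alone requires $\Omega(nt+2^t/\eps^2)$ copies.
\end{theorem}

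\begin{theorem}\label{thm:lb-mixed}
Let $\rho$ be the maximally mixed state on an unknown stabilizer code with $n$ physical and $t\ge1$ logical qubits. If $N$ adaptive single-copy measurements identify the code with probability at least $2/3$, then
\[
N\ge\frac{2(n-t)-3}{54}\,2^t.
\]
\end{theorem}

\subsection{The Hard Ensembles}

For Theorem \ref{thm:lb-pure} we need a state whose Pauli expectations are all as small as possible.

\begin{lemma}\label{lem:flat}
There is a $t$-qubit state $\ket\phi$ with $\ev{W_a}_\phi^2\le16\cdot2^{-t}$ for all $a\ne0$.
\end{lemma}

\begin{proof}
Identify $\F_2^t$ with $\F_{2^t}$, and let $\ket\phi=2^{-t/2}\sum_x(-1)^{\Tr(x^7)}\ket x$, where $\Tr$ is the field trace. Nonidentity $Z$-strings have expectation zero. If $a$ has $X$-part $u\ne0$, then $|\ev{W_a}_\phi|=|\E_x(-1)^{f(x)}|$, where $f(x)$ is $\Tr((x+u)^7+x^7)$ plus a linear function. Using $\Tr(z^2)=\Tr(z)$, we can write $f(x)=\Tr(\alpha x^5+\beta x^3)$ plus an affine function, with $\alpha=u^2\ne0$. The bilinear form of this quadratic function is
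\[
(x,y)\mapsto\Tr\big(y^4(\alpha^4x^{16}+\beta^4x^8+\beta^2x^2+\alpha x)\big).
\]
Its radical consists of roots of a polynomial of degree $16$. The squared bias of a quadratic function is at most $2^{-t}$ times the size of its radical.
\end{proof}

Let $\sigma=\proj\phi$ in the pure case and $\sigma=I/2^t$ in the mixed case. Draw $\rho$ uniformly from the Clifford orbit of $\sigma\otimes\proj{0^{n-t}}$. Let $\Gamma$ be the group of signed Weyl operators with expectation $1$ in $\rho$, and let $L$ be its space of labels. Then $L$ is a uniformly random isotropic subspace of dimension $n-t$, so
\begin{equation}\label{eq:member}
\Pr[a\in L]\le2^{-n-t}\qquad\text{for }a\ne0.
\end{equation}

In the pure case with $t\ge7$, every Weyl operator outside $L$ has expectation of magnitude less than $1/2$. Two states of the orbit at trace distance at most $1/4$ therefore have the same $\Gamma$. So in both theorems, the learner identifies $\Gamma$ with probability at least $2/3$.

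\subsection{A Potential Function}

We give the learner extra help. In each round it receives a \emph{message}, from which it can generate its measurement outcome using private coins. The message also announces a subgroup $K\subseteq\Gamma$ containing the previously announced one. Write $|K|=2^k$; initially $k=0$.

The \emph{history} consists of all the coins and the messages so far. Let $\mu$ be the distribution of $\rho$ given the history. Let $\pi_K$ be its distribution given only that $K\subseteq\Gamma$, and let $\pi_K(K')$ denote the probability under $\pi_K$ that $K'\subseteq\Gamma$. For a parameter $0<\lambda\le t$, define
\[
\Phi=\E\big[\KL(\mu\,\|\,\pi_K)+\lambda k\big].
\]
Initially $\Phi=0$.

After a Clifford circuit that maps $K$ to the $Z$-strings on $k$ qubits, $\pi_K$ is our ensemble on $n-k$ qubits, tensored with $\proj{0^k}$. We use this self-similarity twice.

\begin{lemma}\label{lem:final}
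If the learner identifies $\Gamma$ with probability at least $2/3$, then at the end $\Phi\ge\frac23\lambda(n-t)-1$.
\end{lemma}

\begin{proof}
Under $\pi_K$, the group $\Gamma$ is uniform among at least $2^{t(n-t-k)}$ possibilities. To see this, multiply each of $Z_{t+1},\dots,Z_{n-k}$ by an arbitrary $Z$-string on the first $t$ qubits. Let $A$ be the event that the learner's guess is right. Data processing gives
\[
\KL(\mu\,\|\,\pi_K)\ge\mu(A)\log\frac1{\pi_K(A)}-1\ge\mu(A)\,\lambda(n-t-k)-1.
\]
Add $\lambda k\ge\mu(A)\lambda k$ and take expectations.
\end{proof}

\begin{lemma}\label{lem:step}
Fix a history. Suppose that the next message $z$ has distribution $\nu_\rho$ and announces a group $K_z$ of size $2^{k+\Delta_z}$. Let $R\ge0$ be a function such that $\E_{z\sim\nu_\rho}\log(\nu_\rho(z)/R(z))\le0$ for every $\rho$ in the support of $\pi_K$. Then the expected increase of $\KL(\mu\,\|\,\pi_K)+\lambda k$ is at most
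\[
\log\sum_zR(z)\,2^{\lambda\Delta_z}\,\pi_K(K_z).
\]
\end{lemma}

\begin{proof}
Let $\bar\nu=\E_{\rho\sim\mu}\nu_\rho$. The message multiplies $\mu(\rho)$ by $\nu_\rho(z)/\bar\nu(z)$ and divides $\pi_K(\rho)$ by $\pi_K(K_z)$. So the expected increase is
\[
\E\log\frac{\nu_\rho(z)}{R(z)}+\E_{z\sim\bar\nu}\log\frac{R(z)\,2^{\lambda\Delta_z}\,\pi_K(K_z)}{\bar\nu(z)}.
\]
The first term is nonpositive, and Jensen's inequality bounds the second.
\end{proof}

\subsection{One Measurement}

To analyze one round, we discard the $k$ known qubits. A general measurement restricts to a measurement on the others. A Clifford measurement with Lagrangian $M$ can be simulated by a Clifford measurement on the others: Weyl operators that do not commute with $K$ have expectation zero, so one can measure the part of $M$ that commutes with $K$ and extend the outcome uniformly at random. The bounds we obtain will not depend on the number of qubits. We therefore take $K$ trivial and keep writing $n$ for that number.

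We may refine the measurement to have rank-one elements $2^np(o)\proj{v_o}$, where $p$ is a probability distribution. (For continuous outcomes, read sums as integrals.) Write $\ev W_o=\braket{v_o|W|v_o}$, and let $\E_o$ denote expectation over $p$. Outcome $o$ has probability $p(o)\Lambda_\rho(o)$, where
\[
\Lambda_\rho(o)=\sum_a\tr(W_a\rho)\ev{W_a}_o.
\]
Define
\[
g(a,b)=\E_o\ev{W_a}_o\ev{W_b}_o,\qquad\chi(\rho)=\E_o\Lambda_\rho(o)^2,\qquad\omega(\rho)=\sum_{a\in L}g(a,a).
\]
We have $g(0,0)=1$, and $\sum_ag(a,a)=2^n$ because each $\ket{v_o}$ is pure.

The \emph{standard message} consists of $o$ and an independently chosen element $\pm W_a\in\Gamma$, where $a\in L$ has probability $g(a,a)/\omega(\rho)$. It announces the group generated by this element. For a constant $\kappa$, set $R(o,\pm W_a)=\kappa\,p(o)\,g(a,a)$. By Jensen's inequality,
\begin{equation}\label{eq:R}
\E_{z\sim\nu_\rho}\log\frac{\nu_\rho(z)}{R(z)}=\E_{z\sim\nu_\rho}\log\frac{\Lambda_\rho(o)}{\kappa\,\omega(\rho)}\le\log\frac{\chi(\rho)}{\kappa\,\omega(\rho)}.
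\end{equation}
By \eqref{eq:member}, the standard messages contribute at most
\begin{equation}\label{eq:Z}
\kappa\Big(1+2^\lambda\sum_{a\ne0}g(a,a)\Pr[a\in L]\Big)\le\kappa\,(1+2^{\lambda-t})
\end{equation}
to the sum in Lemma \ref{lem:step}. It remains to compare $\chi$ with $\omega$.

\begin{proof}[Proof of Theorem \ref{thm:lb-pure}]
For a Clifford measurement with Lagrangian $M$, we have $\omega(\rho)=|M\cap L|$ and $\chi(\rho)=\sum_{a\in M}\tr(W_a\rho)^2$. Only $a\in M\cap L^\perp$ contribute, and $|M\cap L^\perp|=4^n/|M+L|=2^t|M\cap L|$. The terms in $M\cap L$ equal $1$, and the others are at most $16\cdot2^{-t}$. Hence $\chi(\rho)\le17\,\omega(\rho)$ for every $\rho$.

Send the standard message, and take $\kappa=17$ and $\lambda=t$. By Lemma \ref{lem:step}, \eqref{eq:R}, and \eqref{eq:Z}, each Clifford measurement increases $\Phi$ by at most $\log34<6$.

For an arbitrary measurement on $r$ copies, send only the outcome and leave $K$ unchanged. Then $\Phi$ increases by the mutual information between $\rho$ and the outcome, given the history. By Holevo's bound this is at most $rn$. So at the end $\Phi\le6N+nb$, and Lemma \ref{lem:final} gives the inequality.

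For the last claim, combine the case $b=0$ with Proposition \ref{prop:basic} and use $t^2=O(2^t)$. When $t\le6$, that proposition suffices by itself.
\end{proof}

\subsection{Arbitrary Measurements of Mixed States}

For a general measurement, $\chi(\rho)$ can be much larger than $\omega(\rho)$. In the mixed case this is exponentially unlikely.

\begin{lemma}\label{lem:var}
In the mixed case, every measurement satisfies $\Pr_\rho[\chi(\rho)>\omega(\rho)+2^{-t}]\le2^{3-n}$.
\end{lemma}

\begin{proof}
If $n=t$ then $\chi=\omega=1$, so assume $n>t$. For real coefficients $c_a$ and $H=\sum_ac_aW_a$, we have $\E_o\ev H_o^2\le\E_o\ev{H^2}_o=\sum_ac_a^2$. Thus $0\preceq g\preceq I$ as a matrix, and
\begin{equation}\label{eq:frob}
\sum_{a,b}g(a,b)^2\le\sum_ag(a,a)=2^n.
\end{equation}

For $b\ne0$ and $a\in b^\perp$, let $\gamma_b(a)=\E_o\ev{W_a}_o\ev{W_aW_b}_o=\pm g(a,a+b)$. Write $\Gamma=\{s(b)W_b:b\in L\}$. Since $\Lambda_\rho(o)=\sum_{Q\in\Gamma}\ev Q_o$, expanding its square gives
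\[
\chi(\rho)-\omega(\rho)=\sum_{b\in L\setminus0}s(b)\,h_b,\qquad\text{where }h_b=\sum_{a\in L}\gamma_b(a).
\]
The ensemble is invariant under conjugation by Weyl operators. So, given $L$, we have $\E s(b)s(b')=0$ for $b\ne b'$. Therefore
\begin{equation}\label{eq:var}
\E(\chi-\omega)^2=\sum_{b\ne0}\Pr[b\in L]\,\E[h_b^2\mid b\in L].
\end{equation}

Fix $b\ne0$. Since $\gamma_b(a+b)=\gamma_b(a)$, we may view $\gamma_b$ as a function $\gamma$ on the symplectic space $b^\perp/\{0,b\}$, of dimension $2r$ with $r=n-1$. It satisfies $\gamma(0)=\E_o\ev{W_b}_o=0$. It also sums to zero. Indeed, $\sum_a\ev{W_a}_o\ev{W_aW_b}_o=2^n\ev{W_b}_o$, the terms with $a\notin b^\perp$ are purely imaginary, and the right side has mean zero.

Given $b\in L$, the space $L'=L/\{0,b\}$ is uniformly random among isotropic subspaces of dimension $r-t$. It contains a given nonzero vector with probability $p_1\le2^{-r-t}$. It contains two given distinct, orthogonal, nonzero vectors with probability $p_2\le2^{1-2r-2t}$. Using $\gamma(0)=0$ and $\sum\gamma=0$,
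\[
\E\Big(\sum_{a\in L'}\gamma(a)\Big)^2=(p_1-p_2)\|\gamma\|_2^2+\frac{p_2}2\sum_{a,a'}(-1)^{[a,a']}\gamma(a)\gamma(a')\le2^{1-r-t}\|\gamma\|_2^2,
\]
because the matrix $((-1)^{[a,a']})$ has norm $2^r$. Now $h_b=2\sum_{a\in L'}\gamma(a)$ and $\|\gamma\|_2^2\le\frac12\sum_ag(a,a+b)^2$, so
\[
\E[h_b^2\mid b\in L]\le2^{3-n-t}\sum_ag(a,a+b)^2.
\]
Substituting this, \eqref{eq:member}, and \eqref{eq:frob} into \eqref{eq:var} gives $\E(\chi-\omega)^2\le2^{3-n-2t}$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lb-mixed}]
Take $\lambda=1$ and $\kappa=1+2^{-t}$. If $\chi(\rho)\le\omega(\rho)+2^{-t}$, send the standard message. Since $\omega\ge1$, the right side of \eqref{eq:R} is nonpositive.

Otherwise, send a special message that announces all of $\Gamma$. The learner then knows $\rho$ and can sample its own outcome. Set $R=1$ on the special messages that can occur. By Lemma \ref{lem:var}, they contribute at most $2^{3-n}\cdot2^{n-t}$ to the sum in Lemma \ref{lem:step}. Each round therefore increases $\Phi$ by at most
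\[
\log\big((1+2^{-t})(1+2^{1-t})+2^{3-t}\big)\le\log(1+12\cdot2^{-t})\le18\cdot2^{-t}.
\]
Lemma \ref{lem:final} gives $18N2^{-t}\ge\frac23(n-t)-1$.
\end{proof}

\section{Open Problems}

The search over $P$ in Algorithm \ref{alg:single} resembles learning parities with noise, and we do not know how to avoid it.

\begin{question}
Can $\cS_{n,t}$ be learned at constant accuracy from $n\cdot\poly(t)+2^{O(t)}$ single-copy measurements in $\poly(n,2^t)$ time?
\end{question}

Lemma \ref{lem:var} bounds the exceptional states by $2^{-\Omega(n)}$. To use the same argument with $\lambda=t$, one would need a bound of $2^{-\Omega(nt)}$, or a cheaper way to handle those states.

\begin{question}
Does learning $\cS_{n,t}$ require $\Omega(nt)$ copies under arbitrary single-copy measurements?
\end{question}

\appendix

\section{Generalization to Products of Small Blocks}

\begin{theorem}\label{thm:blocks}
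Let $\ket\psi=G(\ket{\varphi_1}\otimes\dots\otimes\ket{\varphi_r})$, where $G$ is a Clifford circuit and each $\ket{\varphi_i}$ is a pure state on at most $t$ qubits. Given copies of $\ket\psi$, Algorithm \ref{alg:blocks} outputs a state of the same form within trace distance $\eps$, with probability at least $2/3$. It runs in $\poly(n,2^t,1/\eps)$ time.
\end{theorem}

The blocks give an orthogonal decomposition $\F_2^{2n}=V_1\oplus\dots\oplus V_r$, with projections $E_i$. For a Bell sample $Y$, the component $E_iY$ is the outcome of a measurement on two copies of block $i$. So these components are independent.

For a polynomial $f:\F_2^{2n}\to\F_2$ of degree at most two, let
\[
B_f(u,v)=f(x)+f(x+u)+f(x+v)+f(x+u+v).
\]
This is a symmetric bilinear form that does not depend on $x$.

We recall the relations used in \cite{AJEB,Haug}. Let $A$ be a nondegenerate subspace, with symplectic basis $(a_j,b_j)$ and orthogonal projection $E_A$. On Bell outcome $x$, the swap of the two copies of subsystem $A$ has eigenvalue $(-1)^{s_A(x)}$, where
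\[
s_A(x)=\sum_j\big([x,a_j]+\upsilon(a_j)\big)\big([x,b_j]+\upsilon(b_j)\big).
\]
This holds because the swap of two qubits is $-1$ exactly when $X\otimes X=Z\otimes Z=-1$. Expanding gives $B_{s_A}(u,v)=[E_Au,v]$. Since block $i$ is pure, $s_{V_i}$ vanishes on every Bell sample.

\begin{algorithm}[H]
\caption{Learning a Clifford image of a product of blocks}\label{alg:blocks}
\KwInput{Copies of $\ket\psi$ and $\eps\in(0,1)$}
\KwPromise{$\ket\psi$ is as in Theorem \ref{thm:blocks}}
\KwOutput{A state within trace distance $\eps$ of $\ket\psi$, with probability at least $2/3$}
Set $\eta=c\,\eps^4/n^6$ for a small constant $c>0$. Let $U$ be the span of $N_1=\Theta(n^4+n/\eta)$ Bell difference samples, and let $S=U^\perp$. Abort unless $S\subseteq U$.\;
Let $\mathcal Q$ be the space of polynomials of degree at most two that vanish on $N_2=\Theta(n^4N_1^2)$ fresh Bell samples.\;
For each $f\in\mathcal Q$ with $B_f(S,U)=0$, define $T_f$ on $U/S$ by $[T_fu,v]=B_f(u,v)$. Let $\mathcal T$ be the linear space of these operators.\;
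Let $\mathcal B$ consist of the $T\in\mathcal T$ that commute with all of $\mathcal T$ and satisfy $T^2=T$.\;
Identify $U/S$ with a complement of $S$ in $U$. Find a Clifford circuit $C$ that maps the joint eigenspaces of $\mathcal B$ to disjoint sets of qubits, and $S$ to the $Z$-strings on the remaining qubits. The \emph{parts} are these sets and the remaining single qubits.\;
For each part $J$, estimate the marginal of $C\ket\psi$ on $J$ to operator norm $\eps^2/(4n)$, and let $\ket{u_J}$ be a top eigenvector of the estimate.\;
\Return{$C^\dagger\bigotimes_J\ket{u_J}$}
\end{algorithm}

\subsection{The Samples Respect the Blocks}

The next two lemmas replace the gap promise.

\begin{lemma}\label{lem:split}
With probability $1-O(n^4/N_1)$, we have $E_iU\subseteq U$ for all $i$.
\end{lemma}

\begin{proof}
Fix one sample $X=Y+Y'$, and let $U'$ be the span of the others. Let $p=1-q_\psi(U')$. Lemma \ref{lem:span} gives $\Pr[p>(4n+2s)/(N_1-1)]\le e^{-s}$ for all $s>0$, so $\E p^2=O(n^2/N_1^2)$.

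Condition on $U'$. Let $X'$ be obtained from $X$ by resampling $E_iY$. Both $X$ and $X'$ have distribution $q_\psi$, and $X+X'$ has the distribution of $E_iX$. Hence $\Pr[E_iX\notin U']\le2p$. By independence, two or more components of $X$ lie outside $U'$ with probability at most $2n^2p^2$.

If at most one component lies outside $U'$, then every component lies in the span of $U'$ and $X$, which is $U$. A union bound over the $N_1$ samples completes the proof.
\end{proof}

\begin{lemma}\label{lem:cross}
With probability at least $0.98$, both of the following hold.
\begin{enumerate}
\item A fresh Bell sample is a common zero of $\mathcal Q$ with probability at least $1-\eta$.
\item $B_f(E_iU,E_jU)=0$ for all $f\in\mathcal Q$ and all $i\ne j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:span} to the vector of the $O(n^2)$ monomials of degree at most two. With probability at least $0.99$, a fresh sample fails to be a common zero of $\mathcal Q$ with probability at most $p=1/(400n^2N_1^2)\le\eta$. Fix such a $\mathcal Q$; it is independent of the samples that span $U$.

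Let $X,X'$ be two of those samples, possibly the same one, and let $i\ne j$. The pair $(E_iX,E_jX')$ has the distribution of $(u,v)=(E_i(Y+Y'),E_j(Y+Y'))$, where $Y,Y'$ are independent Bell samples. Each of $Y$, $Y+u$, $Y+v$, and $Y+u+v$ is distributed as a Bell sample. So $B_f(u,v)=0$ for all $f\in\mathcal Q$, except with probability $4p$. Take a union bound over the at most $n^2N_1^2$ choices of $X,X',i,j$.
\end{proof}

\subsection{Correctness of the Algorithm}

\begin{proof}[Proof of Theorem \ref{thm:blocks}]
With probability at least $0.9$, the conclusions of Lemmas \ref{lem:split} and \ref{lem:cross} hold, $q_\psi(U)\ge1-\eta$, and all the estimated marginals are accurate. Assume this. By \eqref{eq:dual} and Lemma \ref{lem:heavy}, $S$ is isotropic, so the algorithm does not abort.

\emph{The parts are small.} Each $E_i$ is self-adjoint and preserves $U$, so it preserves $S$. It induces a projection $\bar E_i$ on the symplectic space $U/S$. The images of the $\bar E_i$ form an orthogonal decomposition into spaces of dimension at most $2t$. By Lemma \ref{lem:cross}, every operator in $\mathcal T$ preserves these images and so commutes with the $\bar E_i$. Also, $\bar E_i=T_f$ for $f=s_{V_i}$. Hence $\bar E_i\in\mathcal B$.

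Squaring is linear on commuting matrices over $\F_2$, so $\mathcal B$ is a linear space that can be found by Gaussian elimination. Its elements are commuting self-adjoint projections. Its joint eigenspaces are therefore mutually orthogonal and nondegenerate, and each lies in the image of one $\bar E_i$. So $C$ exists, and every part has at most $t$ qubits.

\emph{The parts are nearly pure.} This step adapts an argument of Haug \cite{Haug}. Let $T_f\in\mathcal B$. Let $A$ be its image, viewed in the chosen complement of $S$, and let $J$ be the corresponding set of qubits. Since $q_\psi(U)\ge1-\eta$, some coset of $U$ contains a Bell sample with probability at least $1-\eta$. The forms $B_f$ and $B_{s_A}$ agree on $U$, so on this coset $f+s_A$ equals an affine function $\alpha$. Thus $s_A+\alpha$ vanishes on a Bell sample with probability at least $1-2\eta$. In operator terms, for $\ket\xi=C\ket\psi$ and some Weyl operator $W$,
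\[
\big|\bra\xi^{\otimes2}\mathrm{SWAP}_J\,(W\otimes W)\ket\xi^{\otimes2}\big|\ge1-4\eta.
\]
Write $W=W'\otimes W''$ across the cut at $J$, and let $M$ be the coefficient matrix of $\ket\xi$ across that cut. The left side is $|\tr((W'MW''^{\mathsf T}M^\dagger)^2)|$. By H\"older's inequality this is at most $\tr((MM^\dagger)^2)$, the purity of the marginal on $J$. That marginal thus has an eigenvalue of at least $1-4\eta$, and its entropy is $H(J)=O(n\sqrt\eta)$.

The space $\mathcal B$ contains $I=\sum_i\bar E_i$. So each part that comes from a joint eigenspace is an intersection of at most $n$ such sets $J$. Strong subadditivity gives $H(J\cap J')\le H(J)+H(J')$, so the part has entropy $O(n^2\sqrt\eta)$. On each remaining qubit, $Z$ comes from $S$, so $\ev Z_\xi^4\ge2q_\psi(U)-1\ge1-2\eta$ and the same entropy bound holds.

\emph{The output is accurate.} A state of entropy $H$ has an eigenvalue of at least $2^{-H}$. For small enough $c$, every part therefore has a marginal with an eigenvalue of at least $1-\eps^2/(2n)$. Each $\ket{u_J}$ then has fidelity at least $1-\eps^2/n$ with its marginal. The projectors $\proj{u_J}$ commute, so by a union bound the output has fidelity at least $1-\eps^2$ with $\ket\psi$.

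Finding $C$ and the parts takes $\poly(n,1/\eps)$ time. Estimating each marginal from its at most $4^t$ Pauli expectations takes $\poly(n,2^t,1/\eps)$ time.
\end{proof}

\end{document}
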